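# Recall Makes Stochastic Games Weakly Acyclic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized Q-learning algorithms of Arslan and Yüksel find an equilibrium when the game is weakly acyclic, that is, when unilateral improvements can lead to an equilibrium from any starting point. We show that this property is automatic for patient decision makers who can randomize and recall past play. In every finite stochastic game with positive transition probabilities and long-run average costs, every finite-recall joint policy can be led arbitrarily close to an equilibrium by strict better replies that use one more period of recall. Nothing is assumed about the costs, and the statement is false without recall. Behind it is an exact dichotomy: if no long-run cost is constant, then either the game is a team, or strict better replies lead from almost every joint policy to almost every other. We also give a Q-learning algorithm that accepts only improvements. It converges almost surely to an exact equilibrium in every such game with two decision makers and a strict equilibrium. With a clock in place of recall, it converges almost surely to an $\epsilon$-equilibrium for any number of decision makers and any costs.

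## I. Introduction

Arslan and Yüksel [1] asked whether decision makers (DMs) who merely pursue their own objectives can learn an equilibrium of a stochastic game. They reduced the question to a property of the game. By holding their policies fixed over long exploration phases, Q-learners can tell whether a candidate policy is an improvement. Learning therefore succeeds whenever some sequence of improvements leads from each joint policy to an equilibrium. This property, weak acyclicity [2], [3], holds for teams and their relatives. The present paper determines how far it extends.

Much of the later work enlarges the class of games by giving up improvement. In regret testing [4], [5] and along satisficing paths [6]–[8], a dissatisfied DM may switch to any policy, including a worse one. Satisficing paths to approximate equilibrium exist in two-DM and symmetric stochastic games [6]. Paths to exact equilibrium exist in all normal-form games [7], where switches to worse policies are identified as a key ingredient.

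Results that retain improvement cover special classes of games [3], [9], [10], or most large random games that have a pure equilibrium [11], [12].

Games whose state records recent play are of particular interest. They include the example simulated in [1] and the standard models of algorithmic collusion [13]. Weak acyclicity has been studied for particular two-action games with one period of memory [14], [15], and strict finite-recall equilibria are known to attract learning locally [16]. To our knowledge, no global result covers arbitrary costs or arbitrary memory.

We prove such a result. One might expect memory to be harmful, since it enlarges the policy space and can destroy a potential. We find that it leaves no obstruction to improvement except a cost common to all DMs (Theorem 1). A common cost itself guides play to equilibrium, so every game is weakly acyclic (Theorem 2). No genericity assumption is made. This matters because repeated, symmetric, zero-sum and network games are all nongeneric as stochastic games.

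The proof treats improvement as a control system and applies the Chow–Rashevskii theorem [17]. It also uses the Monderer–Shapley criterion for a potential [18], and a form of the identity behind the zero-determinant strategies of Press and Dyson [19] and Akin [20]. The exploration phases, experimental policies and inertia in our algorithm come from [1].

Section II gives the model and shows that recall is needed. Section III states the structural results, and Section IV the learning results. Section V returns to the example of [1], and Section VI concludes. Proofs of the theorems are in the appendices.

## II. Stochastic Games with Recall

### A. The Model

There are $N\ge2$ DMs and a finite state set $\mathbb X$. DM$^i$ has a finite decision set $\mathbb U^i$ with $|\mathbb U^i|\ge2$, and a cost $c^i(x,u)$, where $u\in\mathbb U:=\prod_i\mathbb U^i$. The state evolves according to a kernel $P$.

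**Assumption 1.** $P[x'|x,u]>0$ for all $x',x,u$.

This assumption is in force throughout. It holds for repeated games, where $|\mathbb X|=1$. A discounted game with an arbitrary kernel and a common discount factor $\beta$ also satisfies it when played in episodes, the state being redrawn from a law of full support with probability $1-\beta$ at each step.

For $m\ge0$, the *window* at time $t$ is
$$h_t=(x_{t-m},u_{t-m},\dots,x_{t-1},u_{t-1},x_t)\in\mathbb H_m:=(\mathbb X\times\mathbb U)^m\times\mathbb X .$$
A *policy with recall $m$* assigns a distribution $\pi^i(h)$ on $\mathbb U^i$ to each window. Recall zero gives the stationary policies.

As in [1], the DMs keep experimenting. We fix any $\rho\in(0,1/\max_i|\mathbb U^i|)$ and let $\Delta^i_m$ be the polytope of policies with recall $m$ that give every decision probability at least $\rho$. A policy is *interior* if all these inequalities are strict. We write $\Delta_m=\prod_i\Delta_m^i$ and regard $\Delta_m$ as a subset of $\Delta_{m+1}$.

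Under $\pi\in\Delta_m$ the windows form an irreducible Markov chain. Hence the long-run cost
$$J^i(\pi)=\lim_{T\to\infty}\frac1T E\sum_{t<T}c^i(x_t,u_t)$$
does not depend on the initial window. The *regret* of DM$^i$ is $J^i(\pi)-\min_{\sigma\in\Delta^i_m}J^i(\sigma,\pi^{-i})$. A DM with zero regret is *best replying*. A joint policy is an *equilibrium* if all regrets are zero, and an *$\epsilon$-equilibrium* if all are at most $\epsilon$. An equilibrium is *strict* if each DM's policy is its only best reply.

We use two standard facts, applied to the irreducible game whose states are the windows and whose decisions are the extreme admissible distributions.

- Some extreme point of $\Delta^i_m$ is a best reply to $\pi^{-i}$, and longer recall does no better [21].
- An equilibrium exists in $\Delta_m$ [22]. The same holds for the game among any subset of the DMs when the others' policies are fixed.

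### B. Weak Acyclicity

**Definition 1.** A *strict better reply path* is a sequence of joint policies in which each step changes the policy of a single DM and strictly lowers that DM's long-run cost.

The normalized $\beta$-discounted cost from any window tends to $J^i$ as $\beta\to1$. Thus, for sufficiently patient DMs, each step of a finite path lowers the mover's discounted cost from every initial window, which meets the test for improvement in [1].

A finite path cannot end at an interior equilibrium unless it starts there, because the last mover would be indifferent among all its policies. For randomized policies the appropriate notion is therefore the following, called the weak improvement property in [10].

**Definition 2.** A game is *weakly acyclic* in a class of policies if, for each joint policy $\pi$ in the class, some equilibrium is a limit of endpoints of finite strict better reply paths that start at $\pi$ and stay in the class.

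### C. A Trap for Stationary Policies

Randomization alone does not make every game weakly acyclic. Take one state, $\rho\le0.01$, and six DMs with two decisions each, arranged in three pairs. Let $p_{\ell,s}$ be the probability that member $s\in\{1,2\}$ of pair $\ell\in\{1,2,3\}$ takes its first decision. Extend $\ell$ modulo 6 by $p_{\ell+3,s}=1-p_{\ell,s}$, and put $\bar p_\ell=(p_{\ell,1}+p_{\ell,2})/2$. Define
$$F(a,b,c)=2a-1+50\,[abc-(1-a)(1-b)(1-c)].$$
For $\ell=1,2,3$, give DM $(\ell,s)$ the multi-affine cost $-p_{\ell,s}F(\bar p_{\ell-1},p_{\ell,3-s},\bar p_{\ell+1})$.

Since $F(1-a,1-b,1-c)=-F(a,b,c)$, for every $\ell$ modulo 6 an improvement moves $p_{\ell,s}$ in the direction of the sign of $F(\bar p_{\ell-1},p_{\ell,3-s},\bar p_{\ell+1})$. The function $F$ is nondecreasing in each variable, and
$$F(0.9,0.9,0)=0.3,\qquad F(0.95,0.1,0.1)=-0.65,\qquad F(0.99,0,0)=0.48 .$$

Let $C_\ell$ be the set where $p_{\ell-1,s}\ge0.9$ and $p_{\ell-2,s}\ge0.9$ for both $s$. On $C_\ell$, pair $\ell-1$ can only raise its probabilities, and moves of pair $\ell$ stay in $C_\ell$. Pair $\ell+1$ can raise its probabilities only if $\bar p_\ell>0.95$, in which case the joint policy lies in $C_{\ell+1}$ before and after the move. So no strict better reply leaves the closed set $\bigcup_\ell C_\ell$.

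At an equilibrium in $C_\ell$, pair $\ell-1$ would play $1-\rho$. Then so would pair $\ell$, and then pair $\ell+1$, contradicting $p_{\ell+1,s}\le0.1$. This game is therefore not weakly acyclic in $\Delta_0$. The three sign conditions are strict, so the same holds for all nearby games.

## III. Strict Better Replies with Recall

### A. Teams Are the Only Obstruction

We call the game a *team* if $J^i=a^iJ^1+b^i$ on $\Delta_m$ for some constants $a^i>0$ and $b^i$. For a repeated game, this says that $c^i=a^ic^1+b^i$. We call a joint policy *active* if it is interior and no DM is best replying.

**Theorem 1.** *Let $m\ge1$, and suppose that no $J^i$ is constant on $\Delta_m$. Then the active joint policies form an open subset of $\Delta_m$ of full measure, and exactly one of the following holds.*

1. *The game is a team.*
2. *For any open convex sets $B^i$ of interior policies in $\Delta^i_m$, and any active $\pi,\pi'\in B:=\prod_iB^i$, there is a finite strict better reply path from $\pi$ to $\pi'$ that stays in $B$.*

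*Proof.* See Appendices A and B.

In the second case, joining active policies in shrinking neighborhoods gives an infinite path that converges to any prescribed joint policy. In particular, it can converge to any prescribed equilibrium. The set $B$ may also be a thin neighborhood of the stationary policies, so an arbitrarily faint dependence on the previous period suffices.

The idea of the proof is as follows. The oldest entry of a window affects neither the current cost nor the next window. A DM can therefore redistribute its behavior among windows that differ only in that entry, without changing any long-run frequency. We call such a change *silent*. It costs nothing, so it is a limit of strict better replies.

A silent change by one DM alters what the others can achieve. We show that, locally, sequences of silent changes produce every change that preserves the frequencies. With their help, each DM can then move the frequencies in every direction to which it is indifferent. A barrier to improvement would thus have to be a level set of every DM's cost, with all DMs preferring the same side. This happens only in a team.

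### B. Weak Acyclicity of All Games

The next result allows arbitrary costs and an arbitrary starting point.

**Theorem 2.** *For every $m\ge0$ and $\pi\in\Delta_m$, some equilibrium is a limit of endpoints of finite strict better reply paths in $\Delta_{m+1}$ that start at $\pi$. In particular, every game is weakly acyclic in the class of finite-recall policies. If $N=2$, the game is weakly acyclic in $\Delta_m$ for each fixed $m\ge1$.*

*Proof.* See Appendix C.

By Section II-C, the extra period cannot be dropped when $m=0$.

## IV. Q-Learning by Strict Better Replies

### A. The Algorithm

Each DM chooses from a finite *menu* $\Gamma^i\subset\Delta^i_m$. A menu is *$\eta$-fine* if it contains the extreme points of $\Delta_m^i$ and comes within distance $\eta$ of every policy in $\Delta^i_m$. A DM observes only the window, its own decisions and its own costs. For $m=0$ this is the information structure of [1].

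Each exploration phase is divided into $K$ slots of equal length. A *schedule* for DM$^i$ is an element of $(\Gamma^i)^K$, with one policy per slot. The costs and regrets of a joint schedule are the averages of those in its slots. For $K=1$, a schedule is just a policy.

**Algorithm 1** (for DM$^i$). Fix $\epsilon\ge0$, an inertia $\lambda^i\in(0,1)$, discount factors $\beta_k<1$, slot lengths $T_k$, and tolerances $\delta_k=1/(k+1)$. Choose any initial schedule $\pi^i_0$. In phase $k\ge0$:

1. In each slot, play the policy that $\pi^i_k$ assigns to it. For each $\sigma\in\Gamma^i$, start a table $Q_\sigma$ at zero and update
$$Q_\sigma(h_t,u^i_t)\leftarrow\Big(1-\frac1{n_t}\Big)Q_\sigma(h_t,u^i_t)+\frac1{n_t}\Big[c^i(x_t,u_t)+\beta_k\sum_v\sigma(v|h_{t+1})Q_\sigma(h_{t+1},v)\Big],$$
where $n_t$ counts the visits to $(h_t,u_t^i)$ in the slot.
2. Estimate the cost of $\sigma$ in that slot by $1-\beta_k$ times a fixed entry of the final table $Q_\sigma$. Averaging over the slots gives an estimate $\hat J$ for every schedule.
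3. If $\hat J(\pi^i_k)>\min\hat J+\epsilon+\delta_k$, draw a schedule $\hat\pi^i$ uniformly at random. If also $\hat J(\hat\pi^i)<\hat J(\pi^i_k)-\delta_k$, set $\pi^i_{k+1}=\hat\pi^i$ with probability $1-\lambda^i$. In all other cases set $\pi^i_{k+1}=\pi^i_k$.

We say that Algorithm 1 *converges by improvements* to an $\epsilon$-equilibrium if, for every $\alpha\in(0,1)$, the following hold whenever each $\beta_k$ is close enough to 1 and each $T_k$ is then large enough.

- With probability one, $\pi_k$ is eventually constant and equal to an $\epsilon$-equilibrium.
- With probability at least $1-\alpha$, every switch ever made strictly lowers the mover's true cost against the others' current schedules.

### B. Exact Convergence with Two DMs

**Theorem 3.** *Let $N=2$ and $m\ge1$, and suppose that $\Delta_m$ contains a strict equilibrium. There is $\eta>0$ such that the following hold for all $\eta$-fine menus.*

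1. *From every point of $\Gamma^1\times\Gamma^2$, a finite strict better reply path in $\Gamma^1\times\Gamma^2$ ends at an equilibrium.*
2. *Algorithm 1 with $K=1$ and $\epsilon=0$ converges by improvements to an equilibrium.*

*Proof.* See Appendix D.

### C. A Generalization: A Clock in Place of Recall

Recall helps because it supplies shared information with no direct effect on costs. The clock that synchronizes the exploration phases is another source of such information. It yields only approximate equilibria, but it handles any number of DMs, and no DM needs to observe another's decisions.

**Theorem 4.** *Let $N\ge2$ and $m\ge0$, and scale the costs to lie in $[0,1]$. Let $\epsilon>0$ and $K\ge2(N+1)/\epsilon$. There is $\eta>0$ such that, for all $\eta$-fine menus, Algorithm 1 converges by improvements to an $\epsilon$-equilibrium.*

*Proof.* See Appendix D.

## V. An Example: Prisoner's Dilemma with a State

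The game simulated in [1] is a prisoner's dilemma whose state is a noisy indicator of mutual cooperation in the previous period. It satisfies Assumption 1. It is not a team: among policies that ignore the window, more cooperation by one DM hurts that DM and helps the other. Defecting with the largest admissible probability is a strict equilibrium for every $m$.

By Theorem 3, Algorithm 1 reaches an exact equilibrium almost surely for every recall length $m\ge1$ and all values of the game's parameters. For small $\rho$, the same holds for any repeated duopoly on a finite price grid whose stage game has a strict equilibrium.

Theorem 1 shows how little the improvement requirement says about the outcome. With one period of recall, a finite sequence of strictly selfish revisions leads from policies arbitrarily close to maximal defection to policies arbitrarily close to maximal unconditional cooperation. Another such sequence leads back.

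## VI. Concluding Remarks

For patient DMs who randomize and have finite recall, weak acyclicity imposes no restriction on the costs. Reaching equilibrium never requires a DM to adopt a worse policy.

We have not bounded path lengths or convergence times, and we make no claim for impatient DMs under the statewise test of [1]. For $N\ge3$ and fixed $m\ge1$, Theorem 1 covers almost every starting point in games without constant costs. We do not know whether the remaining cases need the extra period of recall in Theorem 2.

## Appendix A: Stationary Laws and General Position

For later use we prove Theorem 1 in a slightly more general setting. Fix $m\ge1$, and allow some DMs to be *frozen* at policies with recall $m-1$. In Appendices A and B, the symbols $N\ge2$, $\mathbb U$ and $\pi$, and the hypotheses of Theorem 1, refer to the remaining DMs. Windows still record everyone's decisions. Let $M$ be the set of interior joint policies.

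### Notation and basic identities

Put $\mathbb Y=\mathbb H_{m-1}$. Let $y(h)\in\mathbb Y$ be the window $h$ with its oldest state–decision pair deleted, and let $Z(y)=\{h:y(h)=y\}$. Then $|Z(y)|\ge|\mathbb U|$.

The expected costs and the law of the next window depend only on $(y(h),u)$. A window $h$ can follow exactly one pair $s(h)\in\mathbb Y\times\mathbb U$, and does so with a probability $p(h)>0$. If $\nu_\pi$ is the stationary law of the window and $\mu_\pi$ that of $(y(h_t),u_t)$, then
$$\mu_\pi(y,u)=\sum_{h\in Z(y)}\nu_\pi(h)\pi(u|h),\qquad \nu_\pi(h)=p(h)\mu_\pi(s(h)).\tag{1}$$
Both laws are positive and are rational functions of $\pi$. For $w\in\mathbb R^{\mathbb Y\times\mathbb U}$, put $J_w(\pi)=w\cdot\mu_\pi$. Each $J^i$ has this form.

We write $\pi(h)$, $\pi^{-i}(h)$ and $\pi^{-ij}(h)$ for the product distributions of all DMs, all but $i$, and all but $i$ and $j$. When $N=2$, the last is the scalar 1. Functions of decisions are extended multilinearly. A *switch* of DM$^i$ is a difference of two distinct unit vectors of $\mathbb R^{\mathbb U^i}$. An *$i$-vector* is a tangent vector of $M$ that changes only $\pi^i$. The derivative of $f$ along $X$ is written $Xf$.

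For an $i$-vector $X$, define
$$\theta_y(X)=\sum_{h\in Z(y)}\nu(h)\,X(h)\otimes\pi^{-i}(h)\in\mathbb R^{\mathbb U},$$
and extend $\theta=(\theta_y)_y$ linearly to all tangent vectors. Differentiating (1) gives $X\mu(y,\cdot)=\theta_y(X)+\sum_{h\in Z(y)}(X\nu)(h)\pi(h)$. Consequently
$$X\nu=0\iff X\mu=0\iff\theta(X)=0.\tag{2}$$
For the implication from right to left, note that $\theta(X)=0$ makes $X\nu$ an invariant signed measure of mass zero for an irreducible chain.

Given $w$ and $\pi$, let $Q$ solve the Poisson equation
$$Q(y,u)=w(y,u)-J_w(\pi)+\sum_{h:\,s(h)=(y,u)}p(h)\,Q(y(h),\pi(h)).\tag{3}$$
Integrating (3) against $\mu_{\pi'}$ gives the standard performance difference identity
$$J_w(\pi')-J_w(\pi)=\sum_h\nu_{\pi'}(h)\big[Q(y(h),\pi'(h))-Q(y(h),\pi(h))\big].\tag{4}$$

By (4), $XJ_w=0$ for all $i$-vectors at $\pi$ if and only if $Q(y(h),u^i,\pi^{-i}(h))$ is independent of $u^i$ for every $h$. In that case $J_w(\cdot,\pi^{-i})$ is constant. In particular, DM$^i$ is best replying at $\pi\in M$ if and only if $XJ^i=0$ for all $i$-vectors.

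### General position

For $i\ne j$ write $d=|\mathbb U^{-ij}|$, so that $|\mathbb U^{-i}|\ge2d$. Call $\pi\in M$ *regular* if the following hold for all $y$ and all $i\ne j$.

- **(G1)** The vectors $\pi^{-i}(h)$, $h\in Z(y)$, span $\mathbb R^{\mathbb U^{-i}}$.
- **(G2)** For any $d+1$ windows in $Z(y)$, the vectors $\pi^{-ij}(h)$ span $\mathbb R^{\mathbb U^{-ij}}$.
- **(G3)** The distributions $\pi(h)$, $h\in Z(y)$, are distinct.

**Lemma 1.** *The non-regular points form an algebraic subset of $M$ of codimension at least two.*

*Proof.* Nonzero polynomials without a common factor have a common zero set of codimension at least two. The determinants below are nonzero polynomials, because product distributions span the spaces concerned.

Since $|Z(y)|\ge2|\mathbb U^{-i}|$, failure of (G1) forces two determinants in disjoint sets of variables to vanish. Failure of (G2) for given $d+1$ windows forces the $d+1$ determinants obtained by omitting one window to vanish. A common factor of these could involve the variables of none of the windows, so there is none. Failure of (G3) imposes at least $N\ge2$ independent linear equations. ∎

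Fix a regular $\pi$ and some $y$. Give $\mathbb R^{Z(y)}$ the inner product $\langle f,g\rangle=\sum_h\nu(h)f(h)g(h)$. Let $L_i$ and $L_{ij}$ be the subspaces of functions that are linear in $\pi^{-i}(h)$ and in $\pi^{-ij}(h)$, respectively. Regularity has three consequences.

- We have $1\in L_{ij}\subset L_i\cap L_j$, with $\dim L_i=|\mathbb U^{-i}|$ and $\dim L_{ij}=d$.
- A nonzero element of $L_{ij}$ has at most $d$ zeros, and none if $N=2$.
- The map $\theta_y$ sends the $i$-vectors supported on $Z(y)$ onto the space of arrays whose sum over $u^i$ vanishes.

For an $i$-vector $X$, let $r_X\in\mathbb R^{Z(y)}$ be the restriction of $(X\nu)/\nu$ to $Z(y)$.

**Lemma 2.** *Let $\pi$ be regular, and suppose that $XJ_w=0$ for all $i$-vectors at $\pi$. Then the solution $Q$ of (3) does not depend on $u^i$.*

*If moreover $J_w$ is not constant on $M$, there are $y$, $j\neq i$, a switch $e$ of DM$^j$ and a nonzero $\gamma\in L_{ij}$ with the following property. Let $X$ be a smooth field of $i$-vectors. Let $W$ be a tangent vector at $\pi$ that changes only $\pi^i$ and $\pi^j$, and whose $j$-component is $\phi(h)e$ on $Z(y)$ and zero elsewhere. Then*
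$$W(XJ_w)=\langle\phi,\gamma\, r_X\rangle.\tag{5}$$

*Proof.* The first claim follows from (G1) and the observation after (4).

If $Q$ did not depend on $u$ at all, (4) would make $J_w$ constant. So for some $y$, $j$ and $e$, the function $\gamma(h)=Q(y,e,\pi^{-ij}(h))$ is a nonzero element of $L_{ij}$.

The bracket in (4) does not involve $\pi'^i$. Hence, at any $\pi'$,
$$XJ_w(\pi')=\sum_h(X\nu_{\pi'})(h)\big[Q(y(h),\pi'^{-i}(h))-Q(y(h),\pi^{-i}(h))\big].$$
The bracket vanishes at $\pi'=\pi$, so differentiating along $W$ gives (5). ∎

**Lemma 3.** *At a regular $\pi$, for every $y$ and $i$, the constant $1$ and the functions $r_X$, with $X$ an $i$-vector, span a space of dimension at least $|\mathbb U^{-i}|+1$.*

*Proof.* Suppose first that $m=1$. Then $s$ maps $Z(y)$ onto $\mathbb Y\times\mathbb U$, and $r_X(h)=(X\mu/\mu)(s(h))$. Since $X\mu$ has mass zero, $r_X$ is constant exactly when $X\mu=0$. By (2), the rank of $X\mapsto r_X$ modulo constants equals the rank of $\theta$ on $i$-vectors. That rank is $|\mathbb Y|(|\mathbb U|-|\mathbb U^{-i}|)\ge|\mathbb U^{-i}|$.

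Now let $m\ge2$. Then $s$ is injective on $Z(y)$, and all pairs in $s(Z(y))$ have the same joint decision $\bar u$. We show that the $r_X$ fill $\mathbb R^{Z(y)}$, which suffices. Otherwise there is a nonzero $w$, supported on $s(Z(y))$, with $XJ_w=0$ for all $i$-vectors. By Lemma 2, the corresponding $Q$ does not depend on $u^i$.

Choose $v\ne\bar u^i$. At $u^i=v$, equation (3) reads $Q=-J_w(\pi)+P_vQ$. Here $P_v$ is the transition matrix of $(y(h_t),u_t^{-i})$ when DM$^i$ always plays $v$. This chain has a single recurrent class, because any pair in which all recorded decisions of DM$^i$ equal $v$ can be reached from everywhere. Integrating against its stationary law gives $J_w(\pi)=0$. Then $Q=P_vQ$, so $Q$ is constant. Now (3) gives $w=0$, a contradiction. ∎

From now on no $J^i$ is constant. Let $\Omega$ be the open set of joint policies that are regular and active.

**Lemma 4.** *The set $M\setminus\Omega$ is semialgebraic of codimension at least two. Hence $\Omega$ has full measure, and $\Omega\cap B$ is connected for every open convex $B\subset M$.*

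*Proof.* By Lemma 1, it suffices to examine a regular $\pi$ at which some DM$^i$ is best replying. The set where DM$^i$ best replies is the common zero set of the rational functions $XJ^i$, with $X$ a constant $i$-vector.

By (5), with $\phi$ arbitrary, the differentials of these functions at $\pi$ have rank at least $\dim\{\gamma r_X\}$. By Lemma 3, $\dim\{r_X\}\ge2d$. If $N=2$, then $\gamma$ has no zeros and the rank is at least 2. If $N\ge3$, then $\gamma$ has at most $d$ zeros and the rank is at least $d\ge2$. So near $\pi$ the zero set lies in a submanifold of codimension two.

Finally, removing a relatively closed semialgebraic set of codimension at least two does not disconnect a connected open set. ∎

## Appendix B: Proof of Theorem 1

Call an $i$-vector $X$ *neutral* if $XJ^i=0$, and *silent* if $\theta(X)=0$. By (2), silent vectors are neutral. On $\Omega$ both conditions have constant rank. Hence each neutral or silent $i$-vector extends to a smooth field of the same kind on $\Omega$.

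Let $\mathcal L$ be the Lie algebra generated by the smooth neutral fields of all DMs, and let $\mathcal L(\pi)$ be the space of its values at $\pi$.

**Lemma 5.** *Let $\pi\in\Omega$. Every tangent vector at $\pi$ in the kernel of $\theta$ is the value of a field $W\in\mathcal L$ with $W\mu\equiv0$.*

*Proof.* Silent fields and their brackets annihilate $\mu$. So it suffices to show that a covector $\zeta$ at $\pi$ that vanishes on all silent fields and their pairwise brackets also vanishes on $\ker\theta$.

*Step 1: a condition on $\zeta$.* On $i$-vectors, $\zeta$ factors through $\theta$. Hence there are arrays $G^i\in\mathbb R^{\mathbb Y\times\mathbb U}$ such that $\zeta$ is the value at $\pi$ of the one-form
$$\omega(X)=\sum_i\sum_h\nu(h)\,G^i(y(h),X^i(h),\pi^{-i}(h)).$$
This form vanishes on silent vectors at every point. For silent fields $X$ and $W$ of DMs $i\ne j$, we therefore have $d\omega(X,W)=-\zeta([X,W])=0$ at $\pi$. Since $X\nu=W\nu=0$, this says
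$$\sum_h\nu(h)\,(G^j-G^i)(y(h),X(h),W(h),\pi^{-ij}(h))=0.\tag{6}$$

Fix $y$, and switches $e$ of DM$^i$ and $e'$ of DM$^j$. Define $\kappa\in L_{ij}$ by
$$\kappa(h)=(G^j-G^i)(y,e,e',\pi^{-ij}(h)).$$
For $\xi\in L_i^\perp$ and $\phi\in L_j^\perp$, the vectors $\xi e$ and $\phi e'$ supported on $Z(y)$ are silent. So (6) gives
$$\kappa\,L_i^\perp\subset L_j.\tag{7}$$

*Step 2: $\kappa=0$.* Suppose not, and let $Z_0$ be the zero set of $\kappa$, so that $|Z_0|\le d$. Note that
$$\dim L_i^\perp\ge|\mathbb U|-|\mathbb U^{-i}|\ge|\mathbb U|/2\ge\dim L_j .\tag{8}$$

If $Z_0$ is empty, (7) and (8) give $\kappa L_i^\perp=L_j$, which contains $\kappa$. Then $1\in L_i^\perp$, contradicting $1\in L_i$.

If $Z_0$ is nonempty, let $a$ be the dimension of the space of linear relations among the vectors $\pi^{-i}(h)$, $h\in Z_0$. Let $b\ge1$ be the rank of the vectors $\pi^{-j}(h)$, $h\in Z_0$. Multiplication by $\kappa$ on $L_i^\perp$ has a kernel of dimension $a$. Its image lies in the subspace of $L_j$ that vanishes on $Z_0$, which has codimension $b$. By (8), $a\ge b$.

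By (G2), the vectors $\pi^{-ij}(h)$, $h\in Z_0$, satisfy at most one independent relation. Every relation among the $\pi^{-i}(h)$, or among the $\pi^{-j}(h)$, is also a relation among these marginals. Hence $a\le1$ and $b\ge|Z_0|-1$. It follows that $a=b=1$ and $|Z_0|=2$. Thus both $\pi^{-i}$ and $\pi^{-j}$ agree on the two windows of $Z_0$, contradicting (G3).

*Step 3: a potential.* By Step 2 and (G2), all mixed second differences of $G^j-G^i$ in $(u^i,u^j)$ vanish, for every $i\ne j$. By [18, Theorem 2.8], this is equivalent to the existence of an array $G$ such that $G-G^i$ is independent of $u^i$ for every $i$. Therefore $\zeta=\sum_yG(y,\cdot)\cdot\theta_y$, which vanishes on $\ker\theta$. ∎

**Lemma 6.** *Let $\pi\in\Omega$, and let $\zeta\ne0$ be a covector that vanishes on $\mathcal L(\pi)$. Then every $J^i$ is an affine function of $J^1$ on $M$, and $\zeta$ is a multiple of $dJ^1(\pi)$.*

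*Proof.* By Lemma 5 and (2), $\zeta$ vanishes on the kernel of $d\mu$. So $\zeta=dJ_n(\pi)$ for some $n\in\mathbb R^{\mathbb Y\times\mathbb U}$.

Fix $i$. Since $\zeta$ vanishes on the neutral $i$-vectors, there is a number $t^i$ such that $J_w:=J_n-t^iJ^i$ satisfies $XJ_w=0$ for all $i$-vectors at $\pi$. We claim that $J_w$ is constant on $M$. Suppose not, and take $y,j,e,\gamma$ from Lemma 2.

Let $\phi\in L_{ij}^\perp$, and consider the $j$-vector $\phi e$ supported on $Z(y)$. The sum of $\theta_y(\phi e)$ over $u^i$ vanishes. We can therefore add an $i$-vector to $\phi e$ and obtain a vector in $\ker\theta$. By Lemma 5, this vector is the value at $\pi$ of a field $W\in\mathcal L$ with $WJ_n\equiv0$.

For any neutral field $X$ of DM$^i$ we have $XJ_n\equiv XJ_w$. By (5),
$$0=\zeta([W,X])=W(XJ_w)=\langle\phi,\gamma r_X\rangle .$$
Thus $\gamma R\subset L_{ij}$, where $R$ is the span of $1$ and the functions $r_X$ with $X$ a neutral $i$-vector. Neutral vectors have codimension one among $i$-vectors, so Lemma 3 gives $\dim R\ge2d$.

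If $\gamma$ has no zero, then $\dim\gamma R\ge2d>\dim L_{ij}$, which is impossible. Otherwise $\gamma$ has between 1 and $d$ zeros. Then $\dim\gamma R\ge d$, so $\gamma R=L_{ij}$ contains $1$. This is also impossible, since every element of $\gamma R$ vanishes at the zeros of $\gamma$. The claim follows.

Hence $J_n-t^iJ^i$ is constant for every $i$. Since $\zeta\ne0$, every $t^i$ is nonzero, and the lemma follows. ∎

We use the following form of the Chow–Rashevskii theorem [17]. If a family of smooth vector fields on a connected manifold, together with its iterated brackets, spans every tangent space, then any two points are joined by finitely many forward or backward integral curves of fields in the family.

*Proof of Theorem 1.* The set of active points is open, and it has full measure by Lemma 4. In a team, $J^1$ decreases strictly along every path, so the two alternatives exclude each other. Suppose that the game is not a team, and fix $B$.

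For $\pi,\pi'\in B$, write $\pi\leadsto\pi'$ if finite strict better reply paths in $B$ lead from $\pi$ into every neighborhood of $\pi'$. Paths of length zero are allowed. This relation is closed in $\pi'$. It is also transitive, because a finite list of moves that improves strictly from one point does so from all nearby points.

Suppose that $\pi,\pi'\in\Omega\cap B$ lie on one integral curve of a neutral field of DM$^i$. They differ only in the policy of DM$^i$ and give that DM the same cost. Since $\pi'$ is active, it is a limit of strict better replies to $\pi$. Hence $\pi\leadsto\pi'$, and likewise $\pi'\leadsto\pi$.

We claim that $\pi\leadsto\pi'$ for all $\pi,\pi'\in\Omega\cap B$. There are two cases.

*Case 1: some $J^i$ is not an affine function of $J^1$.* By Lemma 6, $\mathcal L$ spans every tangent space of $\Omega\cap B$. The claim follows from Lemma 4 and the Chow–Rashevskii theorem.

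*Case 2: $J^i=a^iJ^1+b^i$ for all $i$.* All $a^i$ are nonzero, and $a^j<0$ for some $j$ because the game is not a team. Neutral fields preserve $J^1$, so Lemma 6 gives $\mathcal L(\pi)=\ker dJ^1(\pi)$ on $\Omega$.

Around any $\pi\in\Omega\cap B$, choose a coordinate box in $\Omega\cap B$ with $J^1$ as one coordinate. By the Chow–Rashevskii theorem, any two points on one level of the box are related by $\leadsto$. From $\pi$, strict better replies of DM$^1$ reach all slightly lower levels, and those of DM$^j$ reach all slightly higher levels. So $\pi\leadsto\pi'$ for all $\pi'$ near $\pi$.

By transitivity, the set $\{\pi'\in\Omega\cap B:\pi\leadsto\pi'\}$ is open. It is also closed in the connected set $\Omega\cap B$, which proves the claim.

Finally, let $\pi,\pi'\in B$ be active. Starting from $\pi$, let the DMs make small strict improvements in turn. The endpoints so obtained include a nonempty open set $O\subset B$. Working backward from $\pi'$ in the same way gives a nonempty open set $O'\subset B$, from each point of which $N$ strict better replies lead exactly to $\pi'$. Both sets meet $\Omega$. By the claim, some finite path leads from a point of $O$ into $O'$. Concatenating the three paths completes the proof. ∎

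## Appendix C: Proof of Theorem 2

Fix $\pi\in\Delta_m$ and work in $\Delta_{m+1}$. For a set $S$ of DMs, consider the interior joint policies $\sigma$ of $S$ such that $(\sigma,\pi^{-S})$ can be reached from $\pi$ by a finite strict better reply path on which only members of $S$ move. Let $R_S$ be the interior of this set. By convention, $R_\emptyset$ is a single point. Choose a maximal $S$ with $R_S\ne\emptyset$.

Every DM outside $S$ is best replying at $(\sigma,\pi^{-S})$ for all $\sigma\in R_S$. Otherwise, by continuity, some $j\notin S$ would have an open set of interior strict better replies valid throughout a neighborhood of $\sigma$. Then $R_{S\cup\{j\}}$ would be nonempty.

By continuity, the outsiders are also best replying on the closure $\bar R_S$. So it suffices to find in $\bar R_S$ an equilibrium of the game among $S$ with the others frozen at $\pi^{-S}$. This is trivial if $S$ is empty. Otherwise, no member of $S$ has a constant cost in that game, since each makes a strict improvement on some path.

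*Case 1: $|S|=1$, or the game among $S$ is a team.* Some $\sigma\in\bar R_S$ minimizes the costs of all members of $S$ over $\bar R_S$. Suppose that some $i\in S$ has a strict better reply at $\sigma$. Then it has an interior one, say $\tau$. For $\sigma'\in R_S$ close to $\sigma$, the point $(\tau,\sigma'^{-i})$ lies in $R_S$ and costs DM$^i$ less than $\sigma$ does. This contradicts minimality, so $\sigma$ is an equilibrium among $S$.

*Case 2: $|S|\ge2$ and the game among $S$ is not a team.* The frozen policies have recall $m$, so the version of Theorem 1 proved above applies with recall $m+1$. The open set $R_S$ contains an active point, and therefore contains all active points. Thus $\bar R_S$ is the whole joint policy space of $S$, which contains an equilibrium.

If $N=2$ and $m\ge1$, the same proof works within $\Delta_m$, because nobody is frozen in Case 2. ∎

## Appendix D: Proofs of Theorems 3 and 4

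Call a change of schedule by one DM *admissible* if that DM's regret exceeds $\epsilon$ and the change strictly lowers its cost. The following reduction is an adaptation of the argument in [1].

**Lemma 7.** *Suppose that a finite sequence of admissible changes leads from each joint schedule to an $\epsilon$-equilibrium. Then Algorithm 1 converges by improvements to an $\epsilon$-equilibrium.*

*Proof.* Within a slot, each DM faces a stationary finite Markov decision problem in which every window–decision pair is recurrent. Its recursion is an asynchronous stochastic approximation of a maximum-norm contraction. So $Q_\sigma$ converges almost surely to the $\beta_k$-discounted Q-factors of $\sigma$ as the slot length grows [23]. After multiplication by $1-\beta_k$, these tend to the long-run cost of $\sigma$ as $\beta_k\to1$.

Let $E_k$ be the event that all estimates in phase $k$ have error less than $\delta_k/2$. There are finitely many menu policies and initial windows. So, for $\beta_k$ close enough to 1 and then $T_k$ large enough, $E_k$ has conditional probability at least $1-\alpha2^{-k-1}$ given the past. Hence all $E_k$ occur with probability at least $1-\alpha$. By the Borel–Cantelli lemma, all but finitely many occur almost surely.

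On $E_k$ every switch is admissible. In particular, no DM leaves an $\epsilon$-equilibrium.

Costs and regrets take finitely many values. So for large $k$, on $E_k$, every admissible change passes both tests in Step 3 of the algorithm. It is then the only change made in that phase with probability at least some fixed $q>0$.

Let $L$ bound the lengths of the sequences in the hypothesis. From any late phase, an $\epsilon$-equilibrium is reached within $L$ phases with conditional probability at least $(q/2)^L$. Almost surely, therefore, $\pi_k$ is an $\epsilon$-equilibrium for infinitely many $k$. One such $k$ comes after the last failure of $E_k$, and no switch occurs from then on. ∎

### A. Proof of Theorem 3

By Lemma 7, it suffices to prove the first part. Start at any point of $\Gamma^1\times\Gamma^2$. Repeatedly let a DM who is not best replying switch to an extreme best reply. If this process stops, it stops at an equilibrium.

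Otherwise the DMs alternate, and the process enters a cycle of extreme joint policies. The game is then not a team, and neither cost is constant. Let $\pi$ be a point of the cycle. Perturbing the next two moves shows that an open set of interior joint policies can be reached from $\pi$. In particular, an active one can be reached.

Let $\pi^*$ be a strict equilibrium. Its components are unique best replies, hence extreme points. For any interior $\sigma^1$, and all interior $\sigma^2$ close enough to $\pi^{*2}$,
$$(\sigma^1,\sigma^2)\to(\pi^{*1},\sigma^2)\to\pi^*$$
is a strict better reply path. This is an open condition on $(\sigma^1,\sigma^2)$, so we may take that point to be active. Theorem 1 now gives a finite strict better reply path from $\pi$ to $\pi^*$.

This path is described by finitely many strict inequalities. For small $\eta$, they remain true when each non-extreme policy on the path is replaced by a menu policy within distance $\eta$. There are finitely many extreme joint policies $\pi$, so one $\eta$ serves for all of them. ∎

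### B. Proof of Theorem 4

For a set $S$ of DMs, call a slot *$S$-settled* if every member of $S$ has regret at most $\epsilon/2$ in that slot. The game among $S$ has an equilibrium whatever the others play, and regrets are uniformly continuous. So, for small $\eta$, the members of any $S$ have menu policies that make any given slot $S$-settled while the others stay fixed.

We prove the following by induction on $|S|$.

*Claim.* Let $D$ be a set of at most $N-|S|$ slots. From any joint schedule, there is a finite sequence of admissible changes by members of $S$ after which each of them has regret at most $\epsilon$. The sequence leaves unchanged the slots in $D$ and the slots that were initially $S$-settled.

The claim is trivial for $S=\emptyset$. Assume it for all proper subsets of $S$. If every slot outside $D$ is $S$-settled, each member of $S$ has regret at most $\epsilon/2+N/K\le\epsilon$, and we are done.

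Otherwise, choose a slot $\ell\notin D$ that is not $S$-settled, and menu policies $(\tau^j)_{j\in S}$ that would settle it. Start with $A=\emptyset$, and repeat the following steps while $A\ne S$.

1. Apply the claim to $A$ and $D\cup\{\ell\}$. This is allowed because $|D|+1\le N-|A|$. Every $S$-settled slot is $A$-settled, so it is left unchanged.
2. If all members of $S$ now have regret at most $\epsilon$, the claim is proved. Otherwise some $j\in S\setminus A$ has regret above $\epsilon$.
3. Let DM$^j$ make one change of schedule. It adopts $\tau^j$ in slot $\ell$, and an extreme best reply in every slot outside $D\cup\{\ell\}$ that is not $S$-settled. Add $j$ to $A$.

We check that the change in Step 3 is admissible. The slot regrets of DM$^j$ sum to more than $K\epsilon$. The $S$-settled slots contribute at most $K\epsilon/2$, and the slots in $D\cup\{\ell\}$ at most $N$. The loss in slot $\ell$ is at most 1. So the net gain, summed over the slots, exceeds
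$$K\epsilon/2-N-1\ge0 .$$

When $A=S$, slot $\ell$ is $S$-settled, and no slot that was $S$-settled when $\ell$ was chosen has changed. Repeating this procedure at most $K$ times proves the claim.

Taking $S$ to be the set of all DMs and $D=\emptyset$ verifies the hypothesis of Lemma 7. ∎
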